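# A Sharp Learning Rate Threshold for Global Momentum Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Global momentum compression (GMC) feeds the aggregated update back into the error residual of every worker. Its published analysis needs a momentum coefficient $\beta$ smaller than the compression parameter $\delta$, although the method is run with $\beta=0.9$. In this paper, we show that the actual restriction is on the learning rate $\eta$, and we determine its order.

On $L$-smooth problems with bounded variance and heterogeneity, GMC and its detached variant GMC+ satisfy the usual error feedback bound for every $\beta<1$, provided that $\eta\le\delta(1-\beta)^2/(16L)$. For the top-$s$ compressor, with $\delta=s/d$ below an absolute constant and any even number of workers, GMC fails once $\eta$ exceeds this limit by a constant factor. It climbs forever on a deterministic problem with bounded gradients, and it diverges almost surely when estimating the mean of a Gaussian from IID data. The second failure also affects GMC+ when $\beta$ is close to one. In contrast, local momentum, and GMC with top-$s$ on a single worker, remain stable up to $\eta=\delta(1-\beta)/(16L)$.

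## 1 Introduction

Distributed training with $K$ workers is commonly modelled by the problem

$$\min_{w\in\mathbb R^d}F(w)=\frac1K\sum_{k=0}^{K-1}F_k(w),$$

where $F_k$ is the loss on the data of worker $k$. To save communication, a worker may send only the $s$ largest components of its update. Error feedback stores the other components and adds them to the next update (Stich et al., 2018; Karimireddy et al., 2019).

Momentum can enter this scheme in different places. With *local momentum*, each worker averages its own gradients before compressing (Lin et al., 2018; Zheng et al., 2019). Shi et al. (2019) proposed GMC, in which each worker adds $\beta$ times the previous aggregated message instead. They also proposed GMC+, which uses the detached error feedback of Xu and Huang (2022). They argued from experiments that this *global momentum* is preferable, and they proved convergence for bounded gradients and $\beta\le\delta/(4\sqrt{2+\delta})$. At their experimental value $\delta=1/1024$, this requires $\beta<2\cdot10^{-4}$.

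Later work has sharpened the theory of related methods. Stich (2020) analyzed error feedback without momentum under bounded heterogeneity. Fatkhullin et al. (2023) added local momentum to a different mechanism, EF21. Berg Thomsen et al. (2025, 2026) gave tight strongly convex rates without momentum, and cycles caused by adversarial compressors on heterogeneous data. Beznosikov et al. (2020) showed that top-$s$ can diverge without error feedback. Moayedikia (2026) bounded the residual of a recursion that contains single-worker GMC. To our knowledge, no earlier work identifies how the admissible learning rate of GMC depends on $\beta$, or separates it from that of local momentum.

Our contributions are the following.

- We prove a convergence bound for GMC and GMC+ for all $\beta<1$ and all $\delta$-approximate compressors, without bounded gradients, when $\eta\le\delta(1-\beta)^2/(16L)$.
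- We prove that this limit is optimal up to a constant for GMC with top-$s$, small $\delta$ and even $K$. This holds under the assumptions of Shi et al. (2019). It also gives the optimal order, $\delta^{-2}(1-\beta)^{-4}$, of the compression coefficient in their form of bound.
- In the same setting, we prove almost sure divergence on an isotropic quadratic with IID Gaussian data. For $\beta$ close to one, no detached coefficient prevents it.
- We show that local momentum, and single-worker GMC with top-$s$, tolerate learning rates larger by a factor of order $1/(1-\beta)$. In the worst case, global momentum multiplies the delays $1/\delta$ and $1/(1-\beta)$, while local momentum at most adds them.

## 2 Preliminary

### 2.1 Notations

We write $[n]=\{0,\dots,n-1\}$, $a=1-\beta$, $\gamma=\eta/a$ and $\Delta=F(w_0)-\inf F$. A bar denotes an average over workers. For random vectors $x_{t,k}$, let

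$$\|x\|_T^2=\frac1{TK}\sum_{t\in[T]}\sum_{k\in[K]}\mathbb E\|x_{t,k}\|^2 .$$

A sequence without a worker index is regarded as the same on all workers. Our performance measure is $\mathcal G_T=\frac1T\sum_{t\in[T]}\mathbb E\|\nabla F(w_t)\|^2$. Constants hidden in $O,\Omega,\Theta$ are absolute. Top-$s$ breaks ties in favor of smaller indices.

### 2.2 Problem Formulation

**Assumption 1.** The compressor satisfies $\mathbb E\|\mathcal C(u)-u\|^2\le(1-\delta)\|u\|^2$, with fresh randomness in each iteration. For top-$s$, we take $\delta=s/d$.

**Assumption 2.** Worker $k$ obtains $g_{t,k}=q_{t,k}+\xi_{t,k}$, where $q_{t,k}=\nabla F_k(w_{t,k})$ and $w_{t,k}$ is its query point. Given the past, the $\xi_{t,k}$ are independent, have mean zero, and satisfy $\mathbb E\|\xi_{t,k}\|^2\le\sigma^2$. The batch size is absorbed into $\sigma$.

**Assumption 3.** Each $\nabla F_k$ is $L$-Lipschitz, and $F$ is bounded below.

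**Assumption 4.** $\frac1K\sum_k\|\nabla F_k(w)-\nabla F(w)\|^2\le\zeta^2$ for all $w$.

Shi et al. (2019) assume $\|\nabla F_k\|\le M$, which implies Assumption 4 with $\zeta=M$.

### 2.3 Global and Local Momentum

Starting from $e_{0,k}=0$ and $c_{-1}=0$, GMC+ with detached coefficient $\lambda\in[0,1]$ performs

$$\begin{aligned}
w_{t,k}&=w_t-\lambda\eta e_{t,k}, & u_{t,k}&=e_{t,k}+g_{t,k}+\beta c_{t-1},\\
c_t&=\tfrac1K\textstyle\sum_k\mathcal C(u_{t,k}), & e_{t+1,k}&=u_{t,k}-\mathcal C(u_{t,k}),\qquad w_{t+1}=w_t-\eta c_t .
\end{aligned}$$

GMC is the case $\lambda=0$. The local momentum method has $\lambda=0$ and uses

$$u_{t,k}=e_{t,k}+m_{t,k},\qquad m_{t,k}=\beta m_{t-1,k}+g_{t,k},\qquad m_{-1,k}=0 .$$

Without compression, the two methods coincide.

## 3 Limits of Global Momentum Compression

### 3.1 Cost of Global Momentum

We first describe the mechanism informally. Take two workers, two coordinates and top-1, and ignore gradients. Suppose that one worker holds $(1,\frac34)$ and the other holds $(\frac34,1)$.

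They send different coordinates, and global momentum returns $\beta/2$ to both entries of both workers. For $\beta\approx1$, the larger entry is now $\frac54$. The exchange repeats, and the transmitted values settle near $\frac76$. They then decay by a factor of about $1-2a/3$ per step.

These two coordinates therefore exclude every entry below $1$ for $\Theta(1/a)$ steps. We call this a *burst*. If $\Theta(1/\delta)$ blocks of coordinates take turns, each waits $\Theta(1/(\delta a))$ steps. This delay matters when its product with $\gamma L$ reaches order one, that is, when $\eta L\approx\delta a^2$.

### 3.2 Convergence of GMC and GMC+

This section states the results, and Appendix A contains the proofs. The first lemma is the standard auxiliary-sequence argument (Stich et al., 2018; Shi et al., 2019).

**Lemma 1.** Suppose that Assumptions 2 and 3 hold, $\gamma L\le\frac12$, $z_0=w_0$ and $z_{t+1}=z_t-\gamma\bar g_t$. Let $R=\|(w_{t,k}-z_t)\|_T$. Then

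$$\|\bar q\|_T^2\le\Lambda+2L^2R^2,\qquad\text{where }\Lambda=\frac{4\Delta}{\gamma T}+\frac{2L\gamma\sigma^2}K .$$

Giving extra weight to the worker average removes the restriction on $\beta$.

**Lemma 2.** Under Assumptions 1–4, if $L\eta\le\delta/8$, then GMC+ satisfies

$$\|u\|_T^2\le\frac{16}{\delta^2}\Big(\frac{\|\bar q\|_T^2}{a^2}+\zeta^2\Big)+\frac{2\sigma^2}{\delta}\Big(1+\frac1{aK}\Big).$$

**Theorem 3.** Under Assumptions 1–4, for all $\beta\in[0,1)$, $\lambda\in[0,1]$ and $\eta\le\delta(1-\beta)^2/(16L)$, GMC+ satisfies

$$\mathcal G_T=O\Big(\frac{\Delta}{\gamma T}+\frac{L\gamma\sigma^2}{K}+L^2\gamma^2\Big(\frac{\zeta^2}{\delta^2}+\frac{\sigma^2}{\delta}\Big)\Big).$$

**Remark 4.** This matches the rate of Stich (2020) for error feedback without momentum, except for the smaller range of $\gamma$. If $\|\nabla F_k\|\le M$, then every $\eta>0$ satisfies

$$\mathcal G_T=O\Big(\frac{(1-\beta)\Delta}{\eta T}+\frac{L\eta\sigma^2}{(1-\beta)K}+\frac{L^2\eta^2(M^2+\sigma^2)}{\delta^2(1-\beta)^4}\Big).\tag{1}$$

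Indeed, outside the range of Theorem 3 the last term is $\Omega(M^2)$. Thus the bounds of Shi et al. (2019) extend to all $\beta<1$.

### 3.3 Non-Convergence of GMC

The next lemma describes a burst. Let $\tau=\ln\frac76$, and let $N$ be the smallest even integer with $N\ge3\tau/(2a)$. For $n$ blocks, put $P=nN$. All $o(\cdot)$ terms refer to $a+1/n\to0$ and are uniform in the other quantities. In particular, $1/P=o(a)$.

**Lemma 5.** Let $x_0,x_1=O(1)$, and let $x_{i+1}=\frac\beta2(x_i+x_{i-1})+o(a)$ for $1\le i<N$. Then, for $0\le i\le N$,

$$x_i=\frac{x_0+2x_1}3\Big(\frac67\Big)^{i/N}+\frac{2(x_0-x_1)}3\Big(-\frac12\Big)^i+o(1).\tag{2}$$

Put $X=(x_{N-1}+x_N)/2$. If $x_0=1$ and $x_1=\frac54+o(1)$, then $X$ and $x_N$ are $1+o(1)$. Moreover, once $a+1/n$ is small enough,

$$x_N<X<x_i\le1.3\qquad(1\le i<N).$$

In the rest of the paper, $a_0,\delta_0,c_0,C_0$ are positive absolute constants.

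**Theorem 6.** Let $K$ be even, and let $\mathcal C$ be top-$s$ with $\delta\le\delta_0$. Let $\beta\in[0,1)$, $L,M>0$ and $\eta\ge C_0\delta(1-\beta)^2/L$. There are functions satisfying Assumption 3 and $\|\nabla F_k\|\le M$ on which GMC, with exact gradients and $w_0=0$, satisfies

$$\|\nabla F(w_t)\|\ge c_0M\quad\text{for all }t\ge0,\qquad F(w_t)\to+\infty .$$

The proofs are in Appendix B. Prescribing a bad trajectory and then interpolating a function is a known technique for the heavy-ball method (Goujaud et al., 2023). Here the trajectory must also reproduce every choice made by top-$s$.

**Remark 7.** Take $\sigma=0$ and $\eta=C_0\delta(1-\beta)^2/L$, and let $T\to\infty$. Theorem 6 shows that the coefficient $\delta^{-2}(1-\beta)^{-4}$ in (1) cannot be reduced by more than a constant factor. We choose $\delta_0\le1/(2C_0)$, so this learning rate lies in the range $\eta\le(1-\beta)/(2L)$ of Shi et al. (2019).

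## 4 Divergence of GMC and GMC+ on IID Data

Theorem 6 uses non-convex functions that may differ between workers. Neither feature is needed for instability. Consider mean estimation, where all workers use

$$f(w;\xi)=\frac\ell2\|w-\xi\|^2,\qquad\xi\sim\mathcal N(0,\nu^2I),\tag{3}$$

with independent samples. Here $\nabla F(w)=\ell w$, $\zeta=0$ and $\sigma^2=d\ell^2\nu^2$.

**Theorem 8.** Let $K$ be even, let $\mathcal C$ be top-$s$ with $\delta\le\delta_0$, and let $\eta\ge C_0\delta(1-\beta)^2/L$. Suppose that either $\lambda=0$ and $\beta\in[0,1)$, or $\lambda\in[0,1]$ and $1-a_0\le\beta<1$. There is $\ell\in(0,L]$ such that, for every $\nu>0$ and every $w_0$, GMC+ on (3) has the following properties:

1. $\mathbb E\|\nabla F(w_t)\|^2$ grows exponentially in $t$.
2. $\frac1T\sum_{t\in[T]}\|\nabla F(w_t)\|^2\to\infty$ almost surely.

The proof is in Appendix C.

**Remark 9.** The initial point may be the minimizer, and the noise may be arbitrarily small. As $a,\delta\to0$, the construction has $\eta\ell=(40/\tau+o(1))\delta a^2\approx260\,\delta a^2$. The time before divergence begins may be very long.

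## 5 Comparison with Local Momentum and a Single Worker

The second factor of $1-\beta$ disappears if we use local momentum, or if we keep only one worker. The proofs are in Appendix D.

**Theorem 10.** Under Assumptions 1–4, if $\eta\le\delta(1-\beta)/(16L)$, then local momentum satisfies

$$\mathcal G_T=O\Big(\Big(1+\frac{L^2\gamma^2}{a^2}\Big)\Big(\frac\Delta{\gamma T}+\frac{L\gamma\sigma^2}K+\frac{L^2\gamma^2(\zeta^2+\sigma^2)}{\delta^2}\Big)\Big).$$

**Theorem 11.** Under Assumptions 2 and 3, if $K=1$ and $\eta\le\delta(1-\beta)/(16L)$, then GMC with top-$s$ satisfies

$$\mathcal G_T=O\Big(\Big(1+\frac{L^2\gamma^2}{\delta^2a^2}\Big)\Big(\frac\Delta{\gamma T}+\sigma^2\Big)\Big).$$

Take $\eta=C_0\delta a^2/L$ with $a\le1/(16C_0)$. On the problem of Theorem 8, both methods keep $\mathcal G_T$ bounded, whereas GMC with two workers diverges. On the problem of Theorem 6, local momentum has $\limsup_T\mathcal G_T=O(a^2M^2)$, whereas GMC has $\mathcal G_T\ge c_0^2M^2$.

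Fix $K,d,s,\beta$ and $L$. Call a learning rate *safe* for a method if $\sup_T\mathcal G_T<\infty$ on every problem satisfying Assumptions 2–4 for some $\sigma,\zeta$.

**Corollary 12.** Let $K$ be even, and use top-$s$ with $\delta\le\delta_0$. The supremum of the safe learning rates of GMC is $\Theta(\delta(1-\beta)^2/L)$.

Consider problems with $\sigma=\zeta=0$ and initial gap at most $\Delta$, and let $\epsilon^2\le L\Delta/4$. With the best safe learning rate, the worst-case number of iterations needed for $\mathcal G_T\le\epsilon^2$ is

$$\Theta\Big(\frac{L\Delta}{\epsilon^2}\cdot\frac1\delta\cdot\frac1{1-\beta}\Big)\ \text{ for GMC},\qquad O\Big(\frac{L\Delta}{\epsilon^2}\Big(\frac1\delta+\frac1{1-\beta}\Big)\Big)\ \text{ for local momentum}.$$

## 6 Conclusion

GMC needs no restriction on $\beta$, but its learning rate must scale as $\delta(1-\beta)^2/L$. For top-$s$, the second factor of $1-\beta$ comes from the interaction between workers, and local momentum avoids it.

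These are worst-case statements with large constants, so they do not contradict the experiments of Shi et al. (2019). Our lower bounds do not cover odd $K$ or random block sparsification. We also do not claim that the heterogeneity term of Theorem 3 is tight below the threshold.

## Appendix A. Convergence Analysis of GMC and GMC+

### A.1 Proof of Lemma 1

Smoothness and the inequality $-2\langle x,y\rangle\le\|x-y\|^2-\|y\|^2$ give

$$\mathbb EF(z_{t+1})\le\mathbb E\Big[F(z_t)+\frac\gamma2\|\nabla F(z_t)-\bar q_t\|^2-\frac\gamma2\|\bar q_t\|^2+\frac{L\gamma^2}2\Big(\|\bar q_t\|^2+\frac{\sigma^2}K\Big)\Big].$$

Also $\|\nabla F(z_t)-\bar q_t\|^2\le\frac{L^2}K\sum_k\|w_{t,k}-z_t\|^2$. Sum over $t$ and use $\gamma L\le\frac12$. ∎

### A.2 Proof of Lemma 2

For $K$-tuples of vectors, define the inner product

$$Q(x,y)=\frac1K\sum_k\langle x_k-\bar x,y_k-\bar y\rangle+\frac1a\langle\bar x,\bar y\rangle=\frac1K\sum_k\langle x_k,y_k\rangle+\frac\beta a\langle\bar x,\bar y\rangle,$$

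and write $Q(x)=Q(x,x)$. Put $\hat e_{t,k}=e_{t,k}+\beta c_{t-1}$.

The tuples $\hat e_{t+1}$ and $e_{t+1}$ have the same deviations from their averages. The average of $\hat e_{t+1}$ is $\beta\bar u_t+a\bar e_{t+1}$. By convexity,

$$Q(\hat e_{t+1})\le\frac1K\sum_k\|e_{t+1,k}\|^2+\frac\beta a\|\bar u_t\|^2 .$$

Taking the expectation over the compressor gives

$$\mathbb E_{\mathcal C}\,Q(\hat e_{t+1})\le Q(u_t)-\frac\delta K\sum_k\|u_{t,k}\|^2.\tag{4}$$

Since $u_t=\hat e_t+q_t+\xi_t$, Assumption 2 gives

$$\mathbb EQ(u_t)\le\mathbb E[Q(\hat e_t)+2Q(u_t,q_t)]+\sigma^2\Big(1+\frac1{aK}\Big).$$

Let $U=\|u\|_T$ and $D=\|\bar q\|_T$. We have $\|e\|_T\le U$, and hence $\|q-\bar q\|_T\le\zeta+L\eta U$. Summing over $t$, with $\hat e_0=0$, and applying Cauchy–Schwarz yields

$$\delta U^2\le2U(D/a+\zeta)+2L\eta U^2+\sigma^2\Big(1+\frac1{aK}\Big).$$

Finally, use $2L\eta\le\delta/4$ and $2U(D/a+\zeta)\le\frac\delta4U^2+\frac8\delta(D^2/a^2+\zeta^2)$. ∎

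### A.3 Proof of Theorem 3

Let $z_t=w_t-\gamma(\beta c_{t-1}+\bar e_t)$. Then $z_{t+1}=w_t-\gamma\bar u_t=z_t-\gamma\bar g_t$. With $\bar u_{-1}=0$, we also have $w_t-z_t=\gamma(\beta\bar u_{t-1}+a\bar e_t)$. Thus

$$R\le(\gamma+\lambda\eta)U\le2\gamma U.\tag{5}$$

Since $L\gamma\le\delta a/16$, Lemma 2 gives $L^2\gamma^2U^2\le D^2/16+V$, where

$$V=L^2\gamma^2\Big(\frac{16\zeta^2}{\delta^2}+\frac{2\sigma^2}\delta\Big)+\frac{L\gamma\sigma^2}{8K}.$$

Lemma 1 now gives $D^2\le\Lambda+D^2/2+8V$. Therefore $\mathcal G_T\le2D^2+2L^2\eta^2U^2=O(\Lambda+V)$. ∎

## Appendix B. Non-Convergence Analysis of GMC

We first fix $a_0$ and a lower bound on $n$ so that the asymptotic estimates in Appendices B and C apply. We then choose $C_0$ large, and finally $\delta_0$ small.

### B.1 Proof of Lemma 5

The quantity $\max(|x_i|,|x_{i+1}|)$ increases by at most $o(a)$ per step, so all $x_i$ are $O(1)$. Put $D_i=x_{i+1}-x_i$ and $S_i=(x_i+2x_{i+1})/3$. Then

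$$D_i=-\tfrac12D_{i-1}-\tfrac a2(x_i+x_{i-1})+o(a),\qquad S_i=S_{i-1}-\tfrac a3(x_i+x_{i-1})+o(a).$$

The first equation gives $D_i=(-\frac12)^iD_0+O(a)$. Since $x_i+x_{i-1}=2S_{i-1}-D_{i-1}/3$, the second becomes

$$S_i=(1-2a/3)S_{i-1}+O(a2^{-i})+o(a).$$

Hence $S_i=S_0(6/7)^{i/N}+o(1)$. Equation (2) follows from $x_i=S_i-\frac23D_i$ and $x_{i+1}=S_i+\frac13D_i$.

In the special case, $x_i=\frac76(\frac67)^{i/N}-\frac16(-\frac12)^i+o(1)$. This is at most $\frac54+o(1)$. For $1\le i\le N/2$, it is at least $\sqrt{7/6}-\frac1{24}-o(1)>1.03$.

For $i\ge N/2$, unroll the equation for $D_i$ and insert (2). Since $2^{-N/2}=o(a)$, we get

$$D_i=-\tfrac23aS_0(6/7)^{i/N}+o(a)<0 .$$

The sequence thus decreases strictly on its second half and ends at $1+o(1)$. The claims follow. ∎

### B.2 Proof of Theorem 6

Replacing $F_k(w)$ by $\theta^2F_k(w/\theta)$ preserves smoothness and multiplies all iterates and gradients by $\theta>0$. It therefore suffices to make $\|\nabla F(w_t)\|$ a constant fraction of $\max_k\sup_w\|\nabla F_k(w)\|$.

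A *group* is a set of $s$ consecutive coordinates. An *entry* is a component of some $u_{t,k}$. The functions do not depend on unused coordinates.

**Case 1: $a>a_0$.** Take $n=\lfloor d/s\rfloor$ groups and identical workers. Run GMC with every gradient component on these groups equal to $1$.

One whole group is sent in each step. The sum $\Sigma_t$ of the $n$ group values satisfies $\Sigma_{t+1}\le(1-a/n)\Sigma_t+n$. The entries are therefore bounded, and every group is sent infinitely often. For $t\ge n$, some group has waited for $n-1$ steps, so the value sent is at least $n$.

Each coordinate thus visits a decreasing sequence of points, and every move made at a time $t\ge n$ has length at least $\eta n$. On each such interval, let the derivative of that coordinate's function go linearly from $1$ to $-2$ at the midpoint, and back to $1$. Let it equal $1$ elsewhere.

The sum of these functions produces the prescribed run. Each such move raises it by at least $\eta n/2$, and it is bounded below. Its gradient has norm $\sqrt{ns}$ at the iterates and at most $2\sqrt{ns}$ everywhere. Its smoothness constant is at most $6/(\eta n)\le12\delta/\eta$, which is at most $L$ when $C_0a_0^2\ge12$.

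**Case 2: $a\le a_0$.** Let $n=\lfloor d/(3s)\rfloor$. We use $n$ *blocks*, each consisting of two groups $A$ and $B$, and $n$ further *starter* groups. Split the workers into two equal teams.

On block $j$, the first team applies a scalar function $f_j$ to each coordinate of $A$, and $\tilde f_j$ to each coordinate of $B$. The second team does the reverse. The block stays *mirrored*: $w$ has a single value $v$ on it, and the two teams hold the same two entries in opposite order.

When the block is served, both teams send their larger entry $x$, the *leader*. So $c_t=x/2$ on the whole block. Apart from gradients, the leader becomes $\beta x/2$, and the other entry, the *follower*, gains $\beta x/2$.

*Step 1: one burst.* Let the first team start with $x_0=1$ on $A$ and $y_0=\rho$ on $B$. Prescribe that it sends $A,B,A,B,\dots$ for $N$ steps, and that the second team does the opposite. Let $v_i$ be the position after $i$ steps. Write $\alpha_i=f_j'(v_i)$ and $\tilde\alpha_i=\tilde f_j'(v_i)$. Then

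$$x_1=\rho+\frac\beta2+\tilde\alpha_1,\qquad x_{i+1}=\frac\beta2(x_i+x_{i-1})+\begin{cases}\alpha_i+\alpha_{i+1},&i\text{ odd},\\ \tilde\alpha_i+\tilde\alpha_{i+1},&i\text{ even}.\end{cases}$$

For $i\ge1$, the follower $y_i$ equals $\beta x_{i-1}/2$ plus one gradient.

With zero gradients, $X$ is affine in $\rho$ and equals $\frac47(1+\rho)+o(1)$ by (2). Fix $\rho=\frac34+o(1)$ so that this value is exactly $1+5/n$.

Suppose that $\alpha_0,\tilde\alpha_0\in[-1/P,1/P]$ are given. For $\alpha_N,\tilde\alpha_N$ in the same interval, set

$$\alpha_i=\Big(1-\frac iN\Big)\alpha_0+\frac iN\alpha_N-\mu b_i,\qquad b_i=\frac{\min(i,N-i)}N,$$

and define $\tilde\alpha_i$ in the same way, with the same $\mu$. Note that $\sum_ib_i=N/4$.

The impulse response of the recurrence is $k_0=1$, $k_1=\beta/2$, $k_{j+1}=\frac\beta2(k_j+k_{j-1})$. By induction, $\beta^j/2\le k_j\le1$. Since $\beta^N=e^{-3\tau/2}+o(1)$, we have $k_j\ge\frac13$ for $j\le N$. So $X$ depends on each $\alpha_i$ and $\tilde\alpha_i$, $1\le i\le N$, with a coefficient in $[0,1]$. This coefficient is at least $\frac13$ when $i\le N-2$.

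The linear parts of the gradients therefore change $X$ by at most $2/n$. The terms containing $\mu$ change it by $-\varrho N\mu$, where $\varrho\in[\frac17,\frac12]$. Hence $X=1$ determines $\mu$ as an affine function of $(\alpha_N,\tilde\alpha_N)$, and

$$6\le P\mu\le49 .$$

All gradients are now $O(1/P)$, so Lemma 5 applies. It gives $1\le x_i\le1.3$ and $0<y_i<1$ for $i\in[N]$. It also gives $x_N<1$, $x_N=1+o(1)$ and $y_N=\frac12+o(1)$.

The continuous map

$$(\alpha_N,\tilde\alpha_N)\mapsto\frac{(1-x_N,\ \rho-y_N)}{P-N}=\frac{(o(1),\ \frac14+o(1))}P$$

sends $[-1/P,1/P]^2$ into itself. Choose a fixed point, by Brouwer's theorem. During the next $P-N$ steps the block waits, and its entries move linearly back to $(1,\rho)$. Both stay in $(0,1)$ until they arrive. We can therefore repeat this construction indefinitely, with one burst every $P$ steps.

*Step 2: the block functions.* The positions decrease, with $v_i-v_{i+1}=\eta x_i/2\ge\eta/2$. Define $f_j'$ and $\tilde f_j'$ by linear interpolation through all visited positions, and extend them as constants to the right of $0$. They are $O(1/P)$ in size and have Lipschitz constant at most $102/(\eta PN)$. In each burst,

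$$f_j(v_N)-f_j(v_0)=-\sum_{i\in[N]}\frac{\eta x_i}2\cdot\frac{\alpha_i+\alpha_{i+1}}2\ge\frac\eta2\Big(\frac{\mu N}4-\frac{1.3N}P\Big)\ge\frac\eta{10n}.$$

The same holds for $\tilde f_j$. The derivatives at $0$ will be positive, so both functions are bounded below. Both tend to $+\infty$ along the run.

*Step 3: starting from zero residuals.* First run the starter groups alone. Give every starter coordinate, on every worker, the gradient

$$\alpha_t^*=\frac2P\min\{1,(2-t/P)_+\}.$$

Each step multiplies the largest group value by $\beta$ and adds the same non-negative number to all groups. The smallest value thus stays at least $\beta$ times the largest. Let $\pi_t$ be the mean value and $\hat\pi_t$ the largest. Since $aN=3\tau/2+o(1)$ and $3\tau/2\approx0.231$,

$$\pi_{t+1}=\pi_t-\frac an\hat\pi_t+\alpha^*_{t+1},\qquad\frac{\pi_t}{5P}\le\frac an\hat\pi_t\le\frac{\pi_t}{4P}.$$

It follows that $\pi_t\ge\frac{3(t+1)}{2P}$ for $t\le P$, that $\pi_t\ge\frac98$ for $P\le t\le2P$, and that $\pi_t\le4$ always. After time $2P$, the mean contracts by at least the factor $1-1/(5P)$ per step. Let $t_0$ be the first time after $2P$ with $\hat\pi_t<1$. Then $t_0=O(P)$.

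Realize these gradients by the function $ns\,\psi(\omega)$, where $\omega$ is the mean of the starter coordinates of $w$. Up to time $t_0$, this mean decreases by $\eta\hat\pi_t/n$ per step. Let $\psi'$ interpolate the values $\alpha_t^*$ linearly, and be constant outside the visited range. Its values change only for $P\le t\le2P$, where the spacing is at least $\eta/n$. So its Lipschitz constant is at most $2/(\eta PN)$. Since $\psi'\ge0$ and $\psi'$ vanishes far to the left, $\psi$ is bounded below.

Give block $j\in[n]$ the initial gradients $(1,\rho)/(t_j+1)$, where $t_j=t_0+jN$. For $t<t_0$, its entries are less than $\min\{1,(t+1)/P\}\le\hat\pi_t$. So top-$s$ serves the starter. From time $t_0$ on, the starter entries stay fixed below $1$.

Block $j$ first reaches $(1,\rho)$ at time $t_j$, and its bursts begin at $t_j,t_j+P,t_j+2P,\dots$. At every time $t\ge t_0$, the prescribed leader is at least $1$ and every other entry lies in $[0,1)$. By induction, top-$s$ makes exactly the prescribed choices.

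*Step 4: the bounds.* Let $F_k$ be the sum of the block and starter functions. Its smoothness constant is $O(1/(\eta PN))=O(\delta a^2/\eta)$, which is at most $L$ for large $C_0$. Also $\|\nabla F_k\|=O(\sqrt{ns}/P)$ everywhere.

At every time, at least $n-1$ blocks are waiting. On such a block, each component of $\nabla F$ equals either $(1+\rho)/(2t_j+2)$ or $(\frac18+o(1))/P$. Both are $\Omega(1/P)$, so $\|\nabla F(w_t)\|=\Omega(\sqrt{ns}/P)$. Step 2 gives $F(w_t)\to+\infty$. ∎

## Appendix C. Proof of Theorem 8

Put $h=\eta\ell$ and $\phi=1-\lambda h$. The state $Y_t=(w_t,(u_{t,k})_k)$ is a Markov chain, with

$$u_{t+1,k}=\phi e_{t+1,k}+\beta c_t+\ell w_{t+1}+\text{Gaussian noise}.$$

We construct an exponentially growing noise-free orbit. We then show that the chain can enter and follow it.

### C.1 A Growing Orbit for $a\le a_0$

Use $n=\lfloor d/(2s)\rfloor$ mirrored blocks as in B.2, and set unused coordinates to zero. Describe a block by its leader $x$, its follower $y$ and $z=P\ell v$. Let $h=21\tau\chi/(PN)$, with $\chi\in[2.1,2.2]$ to be chosen. A prescribed burst obeys

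$$z_{i+1}=z_i-\frac{21\tau\chi}{2N}x_i,\qquad y_{i+1}=\frac\beta2x_i+\frac{z_{i+1}}P,\qquad x_{i+1}=\phi y_i+y_{i+1}.$$

While the block waits, each entry $p$ becomes $\phi p+z_N/P$. Let $x_P,y_P$ be the entries obtained from $x_N,y_N$ after $P-N$ waiting steps. Define the linear map

$$\mathcal M(x_0,y_0,z_0)=-(y_P,x_P,z_N).$$

The exchange of $x$ and $y$ means that the other group leads the next burst.

During a burst, $|x|+|y|+|z|$ grows by a factor of at most $1+O(1/N)$ per step. So bounded initial states stay bounded, and Lemma 5 applies. With $S=x_0+y_0$, equation (2) gives

$$x_N=\tfrac47S+o(1),\qquad y_N=\tfrac27S+o(1),\qquad z_N=z_0-\chi S+o(1).$$

Since $hP=o(1)$, waiting adds $z_N+o(1)$ to both entries. Thus $\mathcal M$ converges, uniformly in $\chi$ and $\lambda$, to

$$\mathcal M_\infty(x,y,z)=\big(z'-\tfrac27S,\ z'-\tfrac47S,\ z'\big),\qquad S=x+y,\quad z'=\chi S-z .$$

The eigenvalues of $\mathcal M_\infty$ are $0$ and the roots of

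$$r^2-\big(2\chi-\tfrac{13}7\big)r+\tfrac67=0 .$$

The larger root $r$ is simple, dominant and strictly increasing in $\chi$. Its eigenvector $(1,y,z)$ has $y=(7r-2)/(7r+2)$. At $\chi=\frac{15}7$, we have $r=2$, and the eigenvector is $(1,\frac34,\frac54)$. Hence $\frac47(1+y)$ is strictly increasing in $\chi$ and equals $1$ at $\frac{15}7$.

For small $a+1/n$, the map $\mathcal M$ also has a simple dominant real eigenvalue, with an eigenvector depending continuously on $\chi$. From now on, $r$ and $(1,y,z)$ denote these. The burst starting at this eigenvector has $X=\frac47(1+y)+o(1)$. By the intermediate value theorem, we can choose $\chi=\frac{15}7+o(1)$ with

$$X=r^{1/n}.$$

Then $r=2+o(1)$ and $h=(40/\tau+o(1))\delta a^2\le300\,\delta a^2$. In particular, $\ell=h/\eta\le L$.

Define the orbit as follows. For every integer $m$, block $m\bmod n$ is served in steps $mN,\dots,mN+N-1$, starting from $(-1)^{\lfloor m/n\rfloor}r^{m/n}(1,y,z)$. The eigenvector equation makes this consistent.

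We check that top-$s$ follows this schedule. By scaling, it suffices to consider $m=0$ and a step $i\in[N]$. By Lemma 5, the leader satisfies $x_i\ge r^{i/P}$, and the follower has modulus less than $1$.

Consider the waiting block whose next burst has index $k\in\{1,\dots,n-1\}$. Divide its state by $-r^{(k-n)/n}$, the scale of its previous burst. Its entries then decrease from $(x_N,y_N)$ to $(-ry,-r)$, by $(\frac52+o(1))/P$ per step. An entry that is positive after this division has original modulus at most

$$r^{(k-n)/n}x_N<r^{(k-n+1)/n}\le1 .$$

An entry that is negative after this division has original modulus at most

$$r^{k/n}\Big(1-\frac{kN-i}P\Big)<r^{k/n}\,r^{-(kN-i)/P}=r^{i/P}.$$

Here we used $r<2.4<e$. The leader is therefore strictly the largest entry in modulus.

### C.2 A Growing Orbit for $a>a_0$ and $\lambda=0$

Let all workers form one team with identical entries. Serve $n=\lfloor d/s\rfloor$ groups cyclically, so that $N=1$ and $P=n$. Describe a group by its entry $x$ and $z=n\ell v$. Put $h=\chi/n$ with $\chi=3+3\beta/2$. Then $h\le9\delta\le C_0\delta a^2$.

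One cycle, followed by a change of sign, acts as

$$\mathcal M(x,z)=-(\beta x+z-\chi x,\ z-\chi x).$$

Its eigenvalues are $r=2$ and $\beta/2$, and the dominant eigenvector is $(1,1+\beta/2)$. Define the orbit as in C.1.

After a group sends the value $1$, its entry decreases from $\beta$ to $-2$, by $(2+\beta)/n$ per step. Consider the group that will be served $k$ steps after time $0$. Its entry at time $0$ has modulus at most $\max\{\beta,\,2^{k/n}(1-k/n)\}<1$. So top-$s$ again follows the schedule strictly.

### C.3 From the Orbit to Divergence

In this subsection, constants may depend on all parameters. Denote the orbit by $Y_t^*$. By self-similarity, its selected entries exceed the others in modulus by at least $c\,r^{t/P}$. Also $\|w_t^*\|\ge c\,r^{t/P}$.

*Following the orbit.* Freeze the selections to those of the orbit. The dynamics are then linear and separate across coordinates. On each used coordinate, $w$ and the team averages follow the recurrences above. Deviations from a team average are multiplied by $\phi$ or by $0$. Unused coordinates grow at most linearly. Since $r$ is a simple dominant eigenvalue, the transition from time $t'$ to time $t$ has norm at most $Cr^{(t-t')/P}$.

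Suppose that $\|Y_{t_1}-Y_0^*\|\le\epsilon$, and that every noise vector at time $t_1+t$, $t\ge1$, has norm at most $\epsilon r^{t/(2P)}$. With frozen selections, summing a geometric series gives

$$\|Y_{t_1+t}-Y_t^*\|\le C'\epsilon\,r^{t/P}.$$

For small $\epsilon$, this is below half the selection margin. By induction, the true selections equal the frozen ones. It also gives $\|w_{t_1+t}\|\ge\frac c2r^{t/P}$.

The noise condition has positive probability. Indeed, it is an intersection of independent events of positive probability whose failure probabilities are summable.

*Entering the orbit.* Given $Y_t$, the tuple $u_{t+1}$ is Gaussian with a fixed non-degenerate covariance. Its mean is bounded when $Y_t$ is bounded.

For $\lceil d/s\rceil$ steps, require all workers' vectors to be close to the $s$-sparse vector that moves the next $s$ coordinates of $w$ to their values in $w_0^*$. This steers $w$ close to $w_0^*$, because $\|\mathcal C(u)-p\|\le2\|u-p\|$ for every $s$-sparse $p$. In one more step, require $u$ to be close to $u_0^*$. The probability of these requirements is bounded below uniformly over any bounded set of initial states.

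*The two claims.* Let $E$ be the event $\liminf_tr^{-t/P}\|w_t\|>0$. We have shown that $\Pr(E\mid Y_0,\dots,Y_t)$ is bounded away from zero whenever $Y_t$ lies in a given bounded set. In particular, $\Pr(E)>0$, and Fatou's lemma gives the first claim.

By Lévy's zero–one law, this conditional probability tends to zero almost surely outside $E$. So, outside $E$, each bounded set is visited only finitely often. Hence $\|Y_t\|\to\infty$ almost surely, both on $E$ and outside it.

Finally, $Q(x)\le\frac1{aK}\sum_k\|x_k\|^2$, so (4) gives $Q(\hat e_{t+1})\le(1-a\delta)Q(u_t)$. If $a_0$ is small, then $\lambda ha^{-1/2}\le a\delta/4$ in both cases of the theorem. Therefore

$$\sqrt{Q(u_{t+1})}\le\Big(1-\frac{a\delta}4\Big)\sqrt{Q(u_t)}+a^{-1/2}\Big(\ell\|w_{t+1}\|+\max_k\|\xi_{t+1,k}\|\Big),$$

where $\xi_{t+1,k}$ is the gradient noise. The time averages of the noise norms are almost surely bounded, by the strong law of large numbers. Since $\|Y_t\|\to\infty$, the time averages of $\|w_t\|$ must tend to infinity. Jensen's inequality gives the second claim. ∎

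## Appendix D. Analysis of Local Momentum and a Single Worker

### D.1 Proof of Theorem 10

Put $W=\|\bar m\|_T$ and $H=2L\gamma(\zeta+\sigma)/\delta$. Unrolling the momentum gives $\|m-\bar m\|_T\le(\zeta+\sigma)/a$. Assumption 1 gives $\|e\|_T\le\sqrt{1-\delta}\,(\|e\|_T+\|m\|_T)$, so $\|e\|_T\le2\|m\|_T/\delta$. Consequently,

$$L\eta\|e\|_T\le\frac{2L\gamma}\delta aW+H.\tag{6}$$

The sequence $y_t=w_t-\eta\bar e_t$ satisfies $y_{t+1}=y_t-\eta\bar m_t$. Use $\bar g_t=\bar m_t-\beta\bar m_{t-1}$ for the first inequality below, and smoothness along $y_t$ for the second:

$$aW^2\le\frac1T\sum_{t\in[T]}\mathbb E\langle\bar m_t,\bar g_t\rangle\le\frac\Delta{\eta T}+\frac{\sigma^2}K+\frac{L\eta}2W^2+L\eta W\|e\|_T .$$

Insert (6), $L\gamma\le\delta/16$ and $HW\le aW^2/4+H^2/a$. This gives

$$a^2W^2\le2\Big(\frac\Delta{\gamma T}+\frac{a\sigma^2}K+H^2\Big).$$

The sequence $z_t=y_t-\gamma\beta\bar m_{t-1}$ satisfies the hypothesis of Lemma 1. By (6),

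$$LR\le\Big(\frac{2L\gamma}\delta+\frac{L\gamma}a\Big)aW+H .$$

Apply Lemma 1, where now $\|\bar q\|_T^2=\mathcal G_T$. The stated bound follows from $L\gamma/\delta\le1$, $L^2\gamma^2\sigma^2/\delta^2\le H^2$ and $L\gamma/a\le1+L^2\gamma^2/a^2$. ∎

### D.2 Proof of Theorem 11

We pair the gradients with a forward average of the messages. This adapts the multiplier technique of Zames and Falb (1968), which Lessard et al. (2016) applied to optimization algorithms.

The argument is pathwise. Write $|x|^2=\sum_{t\in[T]}\|x_t\|^2$, $\omega=\delta/4$ and $\rho=1-\omega$. Define $p_T=0$ and $p_t=\omega c_t+\rho p_{t+1}$.

We have $g_t=u_t-u_{t-1}+ac_{t-1}$, with $u_{-1}=0$, and $\langle c_t,u_t\rangle=\|c_t\|^2$. Summation by parts gives

$$\sum_t\langle p_t,g_t\rangle=\omega(|c|^2-J)+a\sum_t\langle p_{t+1},c_t\rangle,\qquad J=\sum_t\langle p_{t+1},u_t\rangle .$$

Each $c_{t'}$ is $s$-sparse, so the definition of top-$s$ gives $\langle c_{t'},u_t\rangle\le\|c_{t'}\|\,\|c_t\|$. The weights defining $p_{t+1}$ sum to at most one, and hence $J\le|c|^2$. Also $J\le|p|\,|u|\le|p|\,|c|/\sqrt\delta$. Therefore

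$$\omega(|c|^2-J)\ge a\omega(|c|^2-J)\ge a\Big(\omega|c|^2-\frac{\sqrt\omega}2|p|\,|c|\Big).$$

Squaring the recursion for $p_t$ and summing gives

$$\sum_t\langle p_{t+1},c_t\rangle=\frac{1+\rho}{2\rho}|p|^2-\frac\omega{2\rho}|c|^2+\frac\rho{2\omega}\|p_0\|^2 .$$

Using $\rho\ge\frac34$ and $\frac{\sqrt\omega}2|p|\,|c|\le\frac12|p|^2+\frac\omega8|c|^2$, we obtain

$$\sum_t\langle p_t,g_t\rangle\ge a\Big(\frac12|p|^2+\frac\omega5|c|^2+\frac\rho{2\omega}\|p_0\|^2\Big).\tag{7}$$

Next, $y_t=w_t-\eta\rho p_t/\omega$ satisfies $y_{t+1}=y_t-\eta p_t$. Smoothness and $\|\nabla F(w_0)\|^2\le2L\Delta$ give $F(y_0)-\inf F\le2\Delta+L\|y_0-w_0\|^2$. Smoothness along $y_t$ then yields

$$\sum_t\langle p_t,g_t\rangle\le\frac{2\Delta}\eta+\frac{L\eta\rho^2}{\omega^2}\|p_0\|^2+\frac{L\eta}\omega|p|^2+|p|\,|\xi|.\tag{8}$$

Combine (7) and (8), using $L\eta\le a\omega/4$ and $|p|\,|\xi|\le\frac a4|p|^2+|\xi|^2/a$. We get $\frac{a\omega}5|c|^2\le2\Delta/\eta+|\xi|^2/a$. Since $|u|^2\le|c|^2/\delta$, taking expectations gives

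$$\|u\|_T^2\le\frac{20}{a^2\delta^2}\Big(\frac{2\Delta}{\gamma T}+\sigma^2\Big).$$

Lemma 1 and (5) complete the proof. ∎

### D.3 Proof of Corollary 12

Theorems 3 and 8 give the range of safe learning rates. The two upper bounds follow from Theorem 3 with $\gamma=\delta a/(16L)$ and Theorem 10 with $\gamma=\min\{\delta,a\}/(16L)$.

For the lower bound, let all workers share a function of one coordinate. Give it slope $2\epsilon$ to the right of $w_0$ and over a distance $\Delta/(4\epsilon)$ to the left. Beyond that distance, let the slope decrease to zero at rate $L$. The initial gap is $\Delta/2+2\epsilon^2/L\le\Delta$.

Top-$s$ discards nothing on this problem, and each step has length at most $2\gamma\epsilon$. So the gradient norm equals $2\epsilon$ for all $t\le\Delta/(8\gamma\epsilon^2)$. Every safe learning rate of GMC has $\gamma<C_0\delta a/L$, which proves the claim. ∎
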